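\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax limits of distributed variance estimation for replicated Gaussian fields with measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Distributed methods for big spatial data fit models on small sets of locations and then integrate the results. We determine how much can be learned in this way about the variance of a Gaussian process with known correlation function. The data are $N$ independent replicates, observed with measurement error at $S$ locations in a fixed $d$-dimensional cube. The locations are partitioned into sets of size at most $b\geq4$, and each set reports its sample covariance matrix. For Mat\'ern-type fields of smoothness $\nu$ on a regular grid, we find the minimax rate over all partitions and all integration rules, for every $N$, $S$ and $b$. The whole-data rate is attainable if and only if $b$ is at least of order $\min\{N^{1+2\nu/d},S^{2\nu/(2\nu+d)}\}$. With sets of bounded size, the information falls from order $NS^{d/(2\nu+d)}$ to order $NS^{d/(4\nu+d)}+S^{d/(2\nu+d)}\log(1+N)$. Additive estimating functions, including recursively integrated local scores, attain at most the first of these two terms. Passing local sums of each replicate up a recursive partition restores the whole-data rate at linear cost.
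\end{abstract}

\section{Introduction}

This work is motivated by imaging studies, in which the same spatial domain is measured many times at high resolution. In the neuroimaging analysis of \citet{HRE}, for example, $N=75888$ replicates are observed at $S=3674$ voxels. Gaussian process models describe the dependence between voxels, but their likelihood requires factoring $S\times S$ matrices. \citet{HRE} therefore partition the domain recursively, fit a model on each of the smallest sets, and integrate the fits one resolution at a time with the generalized method of moments. Their Multi-Resolution Recursive Integration (MRRI) estimator is asymptotically normal as $N\to\infty$ with $S$ fixed.

Many other methods also replace the whole likelihood by local ones. They include composite likelihoods \citep{Varin}, the approximation of \citet{Vecchia}, combinations of subset posteriors \citep{GB} and meta-estimators for dependent blocks \citep{HS}. All of them raise the same question. If the partition and the integration rule are both chosen as well as possible, how much of the information in the whole data survives?

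Previous work addresses parts of this question. For one noisy Mat\'ern field on a fixed domain, the whole-data information about the process variance has order $S^{d/(2\nu+d)}$; see \citet{Chen}, \citet{Tang} and the general efficiency theory of \citet{Castruccio}. Losses caused by particular approximations are studied by \citet{Stein13,Stein14} and \citet{Bachoc}, and \citet{Shang} bound the number of subsets over which spline fits may be averaged. Lower bounds that hold for all distributed estimators typically limit the number of transmitted bits, with either the samples \citep{Zhu} or the coordinates \citep{Rahmani} divided between machines. They do not restrict a method that receives every local likelihood function exactly.

Our main contribution is the minimax rate for the process variance when each set reports its full sample covariance matrix, which determines its likelihood. The lower bound holds for all locations and partitions under a smoothness condition that allows nonstationarity. For stationary Mat\'ern-type fields with known correlation, observed on a grid, we match it up to a constant factor for all $N$, $S$ and $b\geq4$. There are three regimes. With few replicates, a nonlinear integration rule attains the whole-data rate even from sets of four locations. With more replicates, the information grows only logarithmically in $N$. With still more, it grows linearly again, but for small sets the slope is smaller than that of the whole data by a power of $S$.

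Section \ref{sec:method} gives the set-up and the main results. Section \ref{sec:rec} draws the consequences for recursive integration, and Section \ref{sec:disc} discusses limitations. Complete proofs are in the appendices.

\section{Distributed Estimation Framework}
\label{sec:method}

\subsection{Problem set-up}

For $i=1,\ldots,N$ and $s$ in a set $\mS\subset[0,1]^d$ of $S$ locations, we observe
\[
y_i(s)=\alpha_i(s)+\epsilon_i(s).
\]
The $\alpha_i$ are independent zero-mean Gaussian processes with covariance $\theta C(s,t)$. The errors $\epsilon_i(s)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $\alpha_i$. The function $C$ and the variance $\sigma^2>0$ are known, and $\theta$ lies in a compact interval $\Theta\subset(0,\infty)$ of positive length. Fix a smoothness $\nu>0$ and put
\[
a=1+2\nu/d .
\]
We use two conditions on $C$, each with a constant $c_0$.
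\begin{itemize}
\item[(A)] $C(s,t)=\sum_{j\geq1}\psi_j(s)\psi_j(t)$, where $\sup_s\sum_{j\geq J}\psi_j(s)^2\leq c_0J^{1-a}$ for all $J\geq1$.
\item[(B)] $C(s,t)=\int f(\omega)e^{2\pi\mathrm i\omega^\top(s-t)}d\omega$, where $c_0^{-1}\leq f(\omega)(1+|\omega|)^{2\nu+d}\leq c_0$.
\end{itemize}
Condition (A) says that $J$ linear measurements predict the field with mean squared error $O(J^{-2\nu/d})$. It does not require stationarity. We call fields satisfying (B) \emph{Mat\'ern-type}. They include the Mat\'ern family, in which $\theta$ is proportional to the microergodic parameter. Lemma \ref{l:series} shows that (B) implies (A).

By \emph{the grid} we mean $\mS=\{1/n,\ldots,1\}^d$, with $S=n^d$. The letter $c$ denotes positive constants that depend only on $d,\nu,c_0,\sigma^2$ and $\Theta$, and $x\asymp y$ means $c^{-1}y\leq x\leq cy$.

\subsection{Local Summaries and Integration Rules}

Partition $\mS$ into sets $\mA_1,\ldots,\mA_K$ of at most $b$ locations. The sets need not be contiguous, and the partition may be drawn at random, independently of the data. Set $\mA_k$ reports
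\[
W_k=\sum_{i=1}^N y_i(\mA_k)\,y_i(\mA_k)^\top .
\]
A \emph{distributed estimator with set size $b$} consists of such a partition and a measurable function $\widehat\theta$ of the partition and of $W_1,\ldots,W_K$.

The matrix $W_k$ determines the likelihood on $\mA_k$ under every zero-mean Gaussian model. The class therefore contains every combination of local maximum likelihood estimates, local Hessians or subset posteriors. It also contains iterative algorithms that query the local likelihoods any number of times. There is no limit on computation or numerical precision.

\subsection{Minimax Theory}

Define $\mI=\mI_1+\mI_2$, where
\begin{equation}
\mI_1=N\min\bigl\{S^{1/a},\,(Sb)^{1/(2a-1)}\bigr\},\qquad
\mI_2=(Sb)^{1/a}\log\bigl(1+Nb^{-1/a}\bigr).
\label{e:info}
\end{equation}

\begin{theorem}
\label{t:main}
Let $N\geq1$ and $4\leq b\leq S$.
\begin{itemize}
\item[(i)] Under (A), for any locations and any distributed estimator with set size $b$,
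\[
\sup_{\theta\in\Theta}P_\theta\bigl(|\widehat\theta-\theta|\geq c^{-1}\mI^{-1/2}\bigr)\geq1/4 .
\]
\item[(ii)] Under (B) and on the grid, for each $\eta>0$ there is a distributed estimator with set size $b$ such that
\[
\sup_{\theta\in\Theta}P_\theta\bigl(|\widehat\theta-\theta|>c_\eta\mI^{-1/2}\bigr)\leq\eta ,
\]
where $c_\eta$ does not depend on $N$, $S$ or $b$.
\end{itemize}
\end{theorem}

We call $\mI$ the available information. At $b=S$ it has the whole-data order $NS^{1/a}$. In general,
\[
\frac{\mI}{NS^{1/a}}=\min\Bigl\{1,\Bigl(\frac{b}{S^{1-1/a}}\Bigr)^{1/(2a-1)}\Bigr\}+\frac{b^{1/a}}{N}\log\Bigl(1+\frac{N}{b^{1/a}}\Bigr).
\]
This identity gives the set size at which local analysis stops being costly.

\begin{corollary}
\label{c:threshold}
Under (B) and on the grid, along any sequence of $(N,S,b)$ with $4\leq b\leq S$, distributed estimators can attain the whole-data rate if and only if $b/b_*$ is bounded away from zero, where
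\[
b_*=\min\bigl\{N^{1+2\nu/d},\,S^{2\nu/(2\nu+d)}\bigr\}.
\]
For bounded $b$, the available information has order $NS^{d/(4\nu+d)}+S^{d/(2\nu+d)}\log(1+N)$.
\end{corollary}

For example, take $d=2$, $\nu=1$ and bounded $b$. The whole data carry information $NS^{1/2}$, and the local summaries carry $NS^{1/3}+S^{1/2}\log(1+N)$. Going from one replicate to $S^{1/6}$ replicates improves the best distributed estimator by only a logarithmic factor.

The two terms in \eqref{e:info} have different sources. The first comes from fine-scale contrasts formed inside a set. The second comes from aligning different sets. The matrix $W_k$ is unchanged if the $N$ replicates are rotated within $\mA_k$, so the sets have no common frame of reference. Large-scale features of the field partly restore one. The product of the $l$th and $j$th principal components has variance of order $(lj)^{-a}$, and it can be seen through $Sb$ noisy pairs when $lj\leq(Sb)^{1/a}$. Counting these products over $b^{1/a}\leq l\leq N$ gives the harmonic sum behind $\mI_2$.

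The proof of (i) follows this picture. We rotate the replicates into triangular form and split their coefficients along the hyperbola $lj=(Sb)^{1/a}$. A change of scale in the coefficients below the hyperbola is bounded by a Kullback--Leibler divergence. A change in the others is bounded with an identity, due to rotation invariance, that turns first derivatives into second derivatives. That an unknown group action suppresses first-order information is familiar from multi-reference alignment and Procrustes problems \citep{Bandeira,Pumir}.

The proof of (ii) gives one explicit estimator for each term. The first uses higher-order differences, as in \citet{Loh}, on pairs sampled as in an incomplete $U$-statistic \citep{Blom}. The second is a ratio whose numerator is quadratic in the $W_k$.

Part (i) remains valid when further covariance parameters are unknown. It also extends to a mean that is linear in $q$ covariates that do not vary in space, when each set reports its cross-products with the covariates as well. A fixed rotation then separates at most $q$ fully observed replicates from the rest. These add at most $cqS^{1/a}$ to the information in the proof, and $S^{1/a}\leq2\mI$, so only the constant changes.

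\section{Consequences for Recursive Integration}
\label{sec:rec}

\subsection{Local Estimating Function Theory}

MRRI estimates its weights from the scores of individual replicates, and composite likelihoods often use overlapping sets. Neither is a function of the $W_k$ for a single partition. Both are nevertheless governed by an additive estimating function
\[
\Psi=\sum_{k=1}^K\Psi_k\{y(\mA_k)\},
\]
where $y$ is one replicate and each $\Psi_k$ is square integrable with mean zero. The Godambe information of $\Psi$ is $\Cov(\Psi,\dot\ell)^2/\V(\Psi)$, where $\dot\ell$ is the whole-data score for $\theta$ from one replicate.

\begin{theorem}
\label{t:ef}
Assume (A). Let the sets $\mA_k$ be arbitrary, possibly overlapping, and suppose that at most $B$ ordered pairs $(s,t)$, including those with $s=t$, lie in a common set. Then every additive estimating function has Godambe information at most
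\[
c\min\{S^{1/a},B^{1/(2a-1)}\}.
\]
Under (B) and on the grid, with $B=Sb$ and $4\leq b\leq S$, this order is attained with disjoint sets of size at most $b$.
\end{theorem}

Additive integration thus attains $\mI_1$ and cannot reach $\mI_2$ when the latter is of larger order. For $d=1$, $\nu=1/2$, $N=1$ and bounded $b$, the resulting error $S^{-1/6}$ is the rate of the two-scale volatility estimator of \citet{ZMA}.

The influence function of MRRI is a linear combination of the scores from its smallest sets. The Fisher information on the grid is at least $c^{-1}S^{1/a}$, by Theorem \ref{t:ef} with $b=S$. This proves the following.

\begin{corollary}
\label{c:mrri}
Assume (B), the grid design, and the conditions of Theorem 1 of \citet{HRE}. If the smallest sets have at most $b$ locations, the asymptotic efficiency of MRRI relative to maximum likelihood, as $N\to\infty$, is at most
\[
c\,\bigl\{b\,S^{-2\nu/(2\nu+d)}\bigr\}^{d/(4\nu+d)},
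\]
whatever the partition and the number of resolutions.
\end{corollary}

\subsection{Recursive Integration of Local Sums}

The loss comes from forming products inside each set before the sets are combined. A recursive partition can avoid it by delaying the products to a lower resolution.

\begin{theorem}
\label{t:rec}
Assume (B) and the grid design with $S\geq c$. For every $b\geq1$ there are a binary recursive partition, whose smallest sets have at most $b$ locations, and an unbiased estimator of $\theta$ with variance at most $c/(NS^{1/a})$. The estimator takes $O(NS)$ operations, and each set passes one number per replicate to its parent.
\end{theorem}

The construction is a spatial form of pre-averaging \citep{Jacod}. Its messages are no longer than the replicate-level scores used by MRRI. The limit in Theorem \ref{t:main} is therefore a property of local covariance summaries, which distributed computation can get around.

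\section{Discussion}
\label{sec:disc}

Set sizes are usually chosen to fit a computing budget. Corollary \ref{c:threshold} adds a statistical requirement, which becomes more severe as the field becomes smoother and the replicates more numerous. When it is not met, no choice of weights, partition or integration rule recovers the whole-data rate from local covariance matrices. The sets must then exchange information about individual replicates.

Our results concern rates on a fixed domain, and we have not optimized constants. The estimators use a known correlation function, so attainability with an unknown range or smoothness is not established. The squared exponential covariance used in the examples of \citet{HRE} does not satisfy (B), and we claim no loss of efficiency for it. For overlapping sets we have bounded only additive estimating functions. The minimax rate for nonlinear rules with overlapping sets remains open.

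\appendix

\section{Preliminaries}

Fix a power of two $p$ with $2(p-1)\geq2\nu+d$. Except in Appendix \ref{a:ef}, put
\[
B=Sb,\qquad m=B^{1/(2a-1)},\qquad Q=B^{1/a},\qquad l_0=b^{1/a}.
\]
Then $\mI_2=Q\log(1+N/l_0)$, and
\begin{equation}
l_0\leq Q^{1/2}\leq m,\qquad Q/l_0=S^{1/a},\qquad BQ^{1-a}=Q,\qquad Bm^{2-2a}=m.
\label{e:scales}
\end{equation}

We use three standard facts. Let $Z$ be a centered Gaussian vector and $q$ a nonzero polynomial in $Z$ of degree at most two.
\begin{itemize}
\item[(G1)] If $\Cov(Z)$ has operator norm at most $\lambda$, then $\V(Z^\top AZ)\leq2\lambda^2\|A\|_F^2$.
\item[(G2)] $\E q^4\leq81(\E q^2)^2$ \citep[Chapter 5]{Janson}.
\item[(G3)] $P\{|q|\leq\varepsilon(\E q^2)^{1/2}\}\leq c\varepsilon^{1/2}$ for all $\varepsilon>0$ \citep{CW}.
\end{itemize}

\begin{lemma}
\label{l:series}
Condition (B) implies (A), with a different constant. Under (A), for any $S$ locations, the eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ of $\{C(s,t)/S\}$ satisfy $\lambda_j\leq cj^{-a}$.
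\end{lemma}

\begin{proof}
Let $\alpha$ have covariance $C$. For $h=2^{-k}$, interpolate $\alpha$ on each dyadic cube of side $h$ by a tensor polynomial of degree $p-1$ in each coordinate. This uses at most $ch^{-d}$ values of $\alpha$. The interpolation error for $e^{2\pi\mathrm i\omega^\top s}$ is at most $c\min(1,h|\omega|)^p$. Hence the mean squared error for $\alpha$ is at most $c\int f(\omega)\min(1,h|\omega|)^{2p}d\omega\leq ch^{2\nu}$.

Orthonormalize these values successively for $k=0,1,\ldots$, obtaining $\xi_1,\xi_2,\ldots$, and put $\psi_j(s)=\E\{\alpha(s)\xi_j\}$. The sum of $\psi_j(s)^2$ over $j>c2^{kd}$ is at most $c2^{-2k\nu}$, which gives (A).

Under (A), the matrix $\{C(s,t)/S\}$ is a matrix of rank less than $J$ plus a positive semidefinite matrix of trace at most $c_0J^{1-a}$. So $\sum_{j\geq J}\lambda_j\leq c_0J^{1-a}$, and monotonicity gives the bound.
\end{proof}

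\section{Proof of Theorem \ref{t:main}(i)}

By conditioning, we may fix the partition. Write $s\sim t$ if $s$ and $t$ lie in the same set. There are at most $B$ such ordered pairs. Let $F$ be a measurable function of $(W_1,\ldots,W_K)$ with values in $[0,1]$. For $x_1,\ldots,x_N\in\mathbb R^{\mS}$, let $v(x)$ be the expectation of $F$ when the data are $y_l=x_l+\epsilon_l$. The function $v$ is smooth. Write $\partial_{ls}=\partial/\partial x_l(s)$.

\subsection{A Rotation Inequality}

Let $R=\{\lceil N/2\rceil,\ldots,N\}$. For $l_0<l\leq N$, put $\gamma_l=1/|R\setminus\{l\}|\leq3/N$. Let $\sum'_l$ denote summation over $l_0<l\leq N$ with $l\neq i$. This sum is empty when $N\leq l_0$, and in particular when $N=1$.

\begin{lemma}
\label{l:rot}
For all $x$ and every direction $\dot x$,
\begin{align*}
\Bigl\{\sum_{l,s}\dot x_l(s)\,\partial_{ls}v(x)\Bigr\}^2&\leq c\sum_{l\leq\min(l_0,N)}\sum_s\dot x_l(s)^2\\
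&\quad+c\sum_{s\sim t}\sum_{i\in R}\Bigl[\Bigl\{\sideset{}{'}\sum_l\gamma_l\dot x_l(s)x_l(t)\Bigr\}^2+\sideset{}{'}\sum_l\gamma_l^2\dot x_l(s)^2x_i(t)^2\Bigr].
\end{align*}
\end{lemma}

\begin{proof}
By Gaussian integration by parts, the first and second derivatives of $v$ are the rescaled Hermite coefficients of $F$ as a function of $\epsilon$. Bessel's inequality gives
\begin{equation}
\sigma^2\|\nabla v\|^2+\tfrac12\sigma^4\|\nabla^2v\|_F^2\leq\V(F)\leq\tfrac14 .
\label{e:bessel}
\end{equation}
For $i\neq l$, rotating rows $i$ and $l$ of $x$ within a single set $\mA_k$ does not change the joint law of $W_1,\ldots,W_K$. Differentiating in the angle shows that, for all $x$,
\[
\sum_{t\in\mA_k}\{x_i(t)\partial_{lt}v-x_l(t)\partial_{it}v\}=0 .
\]
Differentiating this identity in $x_i(s)$, for $s\in\mA_k$, yields
\[
\partial_{ls}v=\sum_{t:\,t\sim s}\{x_l(t)\,\partial_{is}\partial_{it}v-x_i(t)\,\partial_{is}\partial_{lt}v\}.
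\]
Multiply by $\gamma_l\dot x_l(s)$ and sum over $s$, $l>l_0$ and $i\in R\setminus\{l\}$. The left side becomes the contribution of the rows $l>l_0$ to the directional derivative. The right side is the inner product of $\nabla^2v$ with an array whose squared norm is the sum over $s\sim t$ in the statement. Apply the Cauchy--Schwarz inequality and \eqref{e:bessel}. For the rows $l\leq l_0$, use the bound on $\nabla v$ instead.
\end{proof}

\subsection{Comparison of Two Variances}

Let $\theta_0=\min\Theta$ and $\theta_1=(1+\delta)^2\theta_0\in\Theta$, with $0<\delta\leq1$. Absorb $\theta_0^{1/2}$ into the $\psi_j$. Under $\theta_0$ we have $\alpha_i=\sum_j\xi_{ij}\psi_j$ with independent standard normal $\xi_{ij}$.

Rotate the replicates by the orthogonal matrix that makes $(\xi_{ij})$ upper triangular. This leaves every $W_k$ unchanged. The rotated errors have their original law and are independent of the $\xi_{ij}$. By the Bartlett decomposition \citep[Section 3.2]{Muirhead}, the signals become
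\[
\sum_{j\geq l}T_{lj}\psi_j,\qquad l=1,\ldots,N,
\]
where the $T_{lj}$ are independent, $T_{ll}\sim\chi_{N-l+1}$, and $T_{lj}\sim\mathcal N(0,1)$ for $j>l$. Every column satisfies $\sum_l\E T_{lj}^2=N$. Under $\theta_1$, all the $T_{lj}$ are multiplied by $1+\delta$.

Define
\[
J_l=\max\{m,\,Q/\max(l,l_0)\},\qquad\Lambda=\{(l,j):l\leq N,\ l\leq j\leq J_l\}.
\]
Let $\E_0$ and $\E_1$ denote expectation under $\theta_0$ and $\theta_1$. Let $\E_*$ denote expectation when only the entries in $\Lambda$ are multiplied by $1+\delta$.

\medskip\noindent\emph{Step 1: entries in $\Lambda$.}
Multiplying $T_{lj}$ by $1+\delta$ gives Kullback--Leibler divergence
\[
\tfrac12\E T_{lj}^2\,\{(1+\delta)^2-1-2\log(1+\delta)\}\leq\delta^2\E T_{lj}^2
\]
from its original law. The columns $j\leq m$ contribute at most $Nm$ to $\sum_\Lambda\E T_{lj}^2$. The other entries of $\Lambda$ are off the diagonal, because $Q^{1/2}\leq m$. Their number is at most
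\begin{equation}
\sum_{l=1}^N\frac{Q}{\max(l,l_0)}\leq\sum_{l=1}^N\frac{2Q}{l+l_0}\leq2\mI_2 .
\label{e:harm}
\end{equation}
Pinsker's inequality gives $|\E_*F-\E_0F|\leq c\delta(Nm+\mI_2)^{1/2}$.

\medskip\noindent\emph{Step 2: entries outside $\Lambda$.}
For $0\leq u\leq\delta$, put
\[
\dot x_l=\sum_{j\geq l,\ j>J_l}T_{lj}\psi_j,\qquad
x_l=(1+\delta)\sum_{l\leq j\leq J_l}T_{lj}\psi_j+(1+u)\dot x_l .
\]
Then $\E_1F-\E_*F=\int_0^\delta\E\{dv(x)/du\}\,du$. We bound the expectation of the right side of Lemma \ref{l:rot}, uniformly in $u$.

Let $\beta_l(t)=N\psi_l(t)^2+l^{1-a}$. By (A), and because $l^{1-a}\leq Nl^{-a}$,
\begin{equation}
\sum_{L\leq l\leq N}\beta_l(t)\leq cNL^{1-a}\qquad(L\geq1).
\label{e:beta}
\end{equation}
Each row is one chi term plus a Gaussian series, so $\{\E x_l(t)^4\}^{1/2}\leq c\beta_l(t)$. For $l\leq m$, the chi term does not occur in $\dot x_l$. Hence $\{\E\dot x_l(s)^4\}^{1/2}\leq c\kappa_l(s)$, where
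\[
\kappa_l(s)=J_l^{1-a}\quad(l\leq m),\qquad\kappa_l(s)=\beta_l(s)\quad(l>m).
\]
Each row $l\leq l_0$ contributes at most $cS(Q/l_0)^{1-a}=cQ/l_0$ to the first sum in Lemma \ref{l:rot}. By \eqref{e:harm}, the total is at most $c\mI_2$.

Now fix $s\sim t$ and $i\in R$. Only one entry in each row of $(T_{lj})$ has nonzero mean, so $\E(T_{lj}T_{lj'})=0$ for $j\neq j'$. Therefore
\[
\Bigl|\E\sideset{}{'}\sum_l\gamma_l\dot x_l(s)x_l(t)\Bigr|\leq\frac cN\sum_{j>m}N|\psi_j(s)\psi_j(t)|\leq cm^{1-a}.
\]
The rows are independent, so the variance of this sum is at most $cN^{-2}\sum_{l>l_0}\kappa_l(s)\beta_l(t)$. The last term in Lemma \ref{l:rot} is controlled by the same quantity, because $\sum_{i\in R}\beta_i(t)\leq cN^{2-a}\leq cN\beta_l(t)$ by \eqref{e:beta}. After summing over $i\in R$, the pair $(s,t)$ contributes at most
\begin{equation}
cNm^{2-2a}+\frac cN\sum_{l_0<l\leq N}\kappa_l(s)\beta_l(t).
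\label{e:pair}
\end{equation}

By \eqref{e:beta}, the terms with $l>m$ add at most $cN^2m^{2-2a}$ to the sum in \eqref{e:pair}. For $l_0<l\leq m$ we have $\kappa_l(s)\leq(Q/l)^{1-a}$. Each dyadic range $L\leq l<2L$ therefore adds at most
\[
c(Q/L)^{1-a}\,NL^{1-a}=cNQ^{1-a},
\]
and there are at most $c\log(1+N/l_0)$ such ranges. Thus \eqref{e:pair} is at most $cNm^{2-2a}+cQ^{1-a}\log(1+N/l_0)$. Summing over at most $B$ pairs and using \eqref{e:scales} gives $\E\{dv(x)/du\}^2\leq c(Nm+\mI_2)$. Together with Step 1,
\begin{equation}
|\E_1F-\E_0F|\leq c\delta(Nm+\mI_2)^{1/2}.
\label{e:tv}
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
For the whole data, the divergence of $\theta_1$ from $\theta_0$ is $\frac N2\sum_j(r_j-1-\log r_j)$, where $r_j=(\theta_1S\lambda_j+\sigma^2)/(\theta_0S\lambda_j+\sigma^2)$. Lemma \ref{l:series} gives $0\leq r_j-1\leq c\delta\min(1,Sj^{-a})$, so the divergence is at most $c\delta^2NS^{1/a}$. Pinsker's inequality and \eqref{e:tv} now give $|\E_1F-\E_0F|\leq c\delta\mI^{1/2}$.

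Since $\mI\geq1$, we may take $\delta$ to be a small constant multiple of $\mI^{-1/2}$, so that this difference is at most $1/2$. Let $F$ be the indicator of $\widehat\theta\geq(\theta_0+\theta_1)/2$. Under one of the two parameter values, the error is then at least $(\theta_1-\theta_0)/2$ with probability at least $1/4$. \qed

\section{Proof of Theorem \ref{t:main}(ii)}

We always have $\mI\leq2NS^{1/a}$. For bounded $S$, the moment estimator from one location has error of order $N^{-1/2}$, which suffices. We may therefore assume that $S$ exceeds a constant depending on $\eta$.

If $b\geq b_*$, then $\mI\asymp NS^{1/a}$. By using smaller sets, we may assume $b\leq4b_*$. Then
\[
m\leq4S^{1/a},\qquad l_0\leq4N,\qquad\mI\asymp Nm+\mI_2 .
\]
Section \ref{a:first} attains information $Nm$. Section \ref{a:second} attains $\mI_2$ whenever $\mI_2\geq Nm$. Locations that are not used form singleton sets. All bounds are uniform over $\Theta$.

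\subsection{Contrasts and Random Groups}

Let $n_0$ be the largest power of two with $4n_0+3\leq n$. Put $\mL=\{4/n,8/n,\ldots,4n_0/n\}^d$ and $S_0=n_0^d\asymp S$. For $r=1,\ldots,4$, let $\mL^r$ be $\mL$ shifted by $(r-1)/n$ in the first coordinate. These four subgrids are disjoint. We regard the data $y^r$ and the signal $\alpha^r$ on $\mL^r$ as functions on $\mL$.

Let $\ave$ denote an average, and put $\langle u,w\rangle=\ave_{s\in\mL}u(s)w(s)$. Define
\[
C_{rr'}(s,t)=\theta^{-1}\Cov\{\alpha^r(s),\alpha^{r'}(t)\},\qquad
\Gamma_{rr'}(u,w)=\ave_{s,t\in\mL}u(s)C_{rr'}(s,t)w(t).
\]
By stationarity, $\Gamma=\Gamma_{rr}$ does not depend on $r$. Let $\lambda_j$ be its decreasing eigenvalues and $u_j$ its orthonormal eigenvectors.

Call $H$ \emph{admissible} if $H^{1/d}$ is a power of two not exceeding $n_0/p$. Split $\mL$ into $H$ congruent cubic cells $\mD$ of side $h\asymp H^{-1/d}$. Split each cell into $p$ equal slabs along the first coordinate, numbered $k=0,\ldots,p-1$. Let $g_\mD$ be the unit vector supported on $\mD$ that is proportional to $(-1)^k\binom{p-1}{k}$ on slab $k$. The $g_\mD$ are orthonormal, and $|g_\mD|\leq cH^{1/2}$.

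\begin{lemma}
\label{l:spec}
Under (B), the following hold.
\begin{itemize}
\item[(a)] $\Gamma_{rr'}(u,u)\geq\frac34\Gamma(u,u)-cS^{-a}$ for every unit vector $u$.
\item[(b)] The matrix $\{\Gamma(g_\mD,g_{\mD'})\}$ has operator norm at most $cH^{-a}$ and diagonal entries at least $c^{-1}H^{-a}$.
\item[(c)] $\lambda_j\asymp j^{-a}$ for $j\leq S/c$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\widehat u(\omega)=\ave_su(s)e^{2\pi\mathrm i\omega^\top s}$, so that $\Gamma(u,u)=\int f|\widehat u|^2$.

(a) We have
\[
2\{\Gamma(u,u)-\Gamma_{rr'}(u,u)\}=\int f(\omega)\,|1-e^{2\pi\mathrm i(r-r')\omega_1/n}|^2\,|\widehat u(\omega)|^2d\omega .
\]
The middle factor is at most $1/2$ for $|\omega|\leq n/30$, and at most $4$ elsewhere. The function $|\widehat u|^2$ has period $n/4$ in each coordinate, and its integral over a period is $(n/4)^d/S_0\leq c$. The periodization of $f(\omega)1(|\omega|>n/30)$ is at most $cn^{-2\nu-d}=cS^{-a}$. This proves (a).

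(b) For $u=\sum_\mD x_\mD g_\mD$,
\[
|\widehat u(\omega)|\asymp H^{-1/2}\,|1-e^{2\pi\mathrm ih\omega_1/p}|^{p-1}\,|\chi(\omega)|\,|\widehat x(h\omega)|.
\]
Here $\chi(\omega)$ is the average of $e^{2\pi\mathrm i\omega^\top s}$ over one slab, and $\widehat x$ is the $1$-periodic trigonometric polynomial with coefficients $x_\mD$. Since $|\chi|\leq1$,
\[
\Gamma(u,u)\leq cH^{-1}h^{2\nu}\int|z|^{-2\nu-d}\min(1,|z|)^{2(p-1)}|\widehat x(z)|^2dz\leq cH^{-a}\sum_\mD x_\mD^2 .
\]
The last step uses Parseval's identity and the fact that the weight has a bounded periodization. For the diagonal entries, note that $|\chi(\omega)|\geq1/2$ when $h|\omega|\leq\varepsilon$, for a small $\varepsilon$ depending on $d$. Integrating over $\varepsilon/2\leq h|\omega|\leq\varepsilon$ gives the lower bound.

(c) By (b), at least $H/(2c^2)$ eigenvalues of that matrix are at least $H^{-a}/(2c)$. By interlacing, the same is true of $\Gamma$. Take the least admissible $H\geq2c^2j$. The upper bound is in Lemma \ref{l:series}.
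\end{proof}

\begin{lemma}
\label{l:group}
Take two index sets of size $n_1\geq2$. Split each into labelled groups of size $b_0$, uniformly at random and independently. Let $\mP$ consist of the $n_1b_0$ pairs $(s,t)$, one index from each set, that have the same label. For fixed vectors $\zeta_{st}$, the average $\ave_\mP\zeta_{st}$ has mean $\ave_{s,t}\zeta_{st}$. Its covariance is at most $4(n_1b_0)^{-1}\ave_{s,t}\zeta_{st}\zeta_{st}^\top$ in the semidefinite order.
\end{lemma}

\begin{proof}
The random matrix with entries $1\{(s,t)\in\mP\}/(n_1b_0)-n_1^{-2}$ has mean zero and zero row and column sums. Its law is invariant under separate permutations of rows and columns. Its covariance is therefore a multiple of the projection onto the $(n_1-1)^2$-dimensional space of doubly centered matrices. The trace of this covariance is at most $1/(n_1b_0)$, and $n_1^2/(n_1-1)^2\leq4$.
\end{proof}

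\subsection{The First Estimator}
\label{a:first}

This section uses only $4\leq b\leq4S^{1-1/a}$. Let $H$ be the largest admissible number not exceeding $m$, so that $H\asymp m$ and $1/S\leq cH^{-a}$. Each cell has $n_1=S_0/H\geq b/c$ points. Let $b_0$ be the largest power of two not exceeding $\min(b/4,n_1)$. Then $b_0\asymp b$.

Independently for each cell, apply Lemma \ref{l:group} to its copies in $\mL^1$ and $\mL^2$, obtaining pairs $\mP_\mD$. Two groups with the same cell and label form one set of the partition. Define
\[
q_i=H^{-2}\sum_\mD\ave_{\mP_\mD}g_\mD(s)g_\mD(t)y_i^1(s)y_i^2(t),\qquad
q_i^*=\sum_\mD\langle g_\mD,y_i^1\rangle\langle g_\mD,y_i^2\rangle .
\]
The average $\bar q=N^{-1}\sum_iq_i$ is a function of the $W_k$.

Given the data, $q_i$ has mean $q_i^*$. By Lemma \ref{l:group}, its expected conditional variance is at most $cH\cdot(H/B)\cdot H^{-2}=c/B\leq cH^{1-2a}$. Lemma \ref{l:spec}(b) and (G1) give $\V(q_i^*)\leq cH^{1-2a}$. Hence $\V(q_i)\leq cH^{1-2a}$, where the variance is over both the data and the partition.

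Given the partition, the $q_i$ are independent with mean $\theta e$, where $e$ is a known function of the partition. By Lemma \ref{l:spec}(a,b),
\[
\E e=\sum_\mD\Gamma_{12}(g_\mD,g_\mD)\geq c^{-1}H^{1-a}.
\]
Since $\theta^2\V(e)\leq\V(q_1)$, we have $P(e<\E e/2)\leq c/H$. Also $\E(\bar q-\theta e)^2\leq\V(q_1)/N$. By Chebyshev's inequality, $\widehat\theta=\bar q/e$ has error at most $c_\eta(NH)^{-1/2}$ with probability at least $1-\eta$.

\subsection{The Second Estimator}
\label{a:second}

Assume $\mI_2\geq Nm$.

\medskip\noindent\emph{Scales.}
Put $L_k=2^k\lceil l_0\rceil$ for $0\leq k\leq k_1=\lfloor\frac12\log_2(4N/l_0)\rfloor$. Since $N/l_0\geq1/4$, we have $Q(k_1+1)\asymp\mI_2$. We also have $L_{k_1}\leq4(Nl_0)^{1/2}$. Using $\log(1+x)\leq x^{1/2}$, it follows that
\begin{equation}
L_{k_1}\leq8N,\qquad L_{k_1}\leq\frac{4N}{\log(1+N/l_0)}\leq\frac{4Q}{m}.
\label{e:L}
\end{equation}
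In particular $L_{k_1}^2/Q\to0$ as $S\to\infty$.

The coarse indices at level $k$ are $I_k=\{l:L_k\leq l<2L_k\}$. In the span of $\{u_j:Q/L_k\leq j<2Q/L_k\}$, consider the vectors $w$ with
\[
\Gamma_{rr'}(u_l,w)=0\quad\text{for all }l<2L_{k_1},\ r\in\{1,3\},\ r'\in\{2,4\}.
\]
There are at most $8L_{k_1}$ constraints, so these vectors form a space of dimension $\asymp Q/L_k$. Let $\{w_j:j\in I_k'\}$ be an orthonormal basis of it, with the index sets $I_k'$ disjoint. Put $\Pi=\bigcup_kI_k\times I_k'$. Then $|\Pi|\asymp\mI_2$.

Let $\mu_k=L_k^{-a}$ and $\mu_k'=(Q/L_k)^{-a}$, so that $\mu_k\mu_k'=1/B$ and $\mu_k\geq\mu_k'\geq1/S$. Define vectors in $\mathbb R^N$ by
\[
U_l^r=(\langle u_l,y_i^r\rangle)_{i=1}^N\quad(r=1,3),\qquad
V_j^r=(\langle w_j,y_i^r\rangle)_{i=1}^N\quad(r=2,4).
\]
By construction, the family $U$ is independent of the family $V$. For fixed $r$, the coordinates of all the $\mu_k^{-1/2}U_l^r$, $l\in I_k$, have a covariance matrix of operator norm at most $c$. Including both values of $r$ at most doubles this bound. The same holds for the $(\mu_k')^{-1/2}V_j^r$, $j\in I_k'$. All the eigenvalue indices used are at most $2S^{1/a}$, so Lemma \ref{l:spec}(a,c) gives
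\begin{equation}
\Gamma_{13}(u_l,u_l)\asymp\mu_k\quad(l\in I_k),\qquad
e_k:=\sum_{j\in I_k'}\Gamma_{24}(w_j,w_j)\asymp(Q/L_k)^{1-a}.
\label{e:ek}
\end{equation}

\medskip\noindent\emph{Construction.}
Let $b_0$ be the largest power of two not exceeding $b/4$. Split each $\mL^r$ into labelled groups of size $b_0$, uniformly and independently. Four groups with the same label form one set of the partition. Let $\mP_{rr'}$ be the resulting pairs between $\mL^r$ and $\mL^{r'}$. Note that $\mP_{12}$ and $\mP_{34}$ are independent.

The unused location $s_0=(1/n,\ldots,1/n)$ and its neighbour $s_1$ in the first coordinate form one more set. For large $S$ we have $C(s_0,s_1)\geq c^{-1}$. For $r\neq r'$, put
\[
\widetilde\theta=\frac{\sum_iy_i(s_0)y_i(s_1)}{NC(s_0,s_1)},\qquad
X_{rr'}(s,t)=\sum_iy_i^r(s)y_i^{r'}(t)-N\widetilde\theta\,C_{rr'}(s,t).
\]
Each $X_{rr'}(s,t)$ is a centered quadratic polynomial in the data, with variance at most $cN$. Let $\phi_{st}=\{u_l(s)w_j(t)\}_{(l,j)\in\Pi}$, so that $\ave_{s,t}\phi_{st}\phi_{st}^\top$ is the identity matrix. Define
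\begin{gather*}
Z=\ave_{\mP_{12}}\phi_{st}X_{12}(s,t),\qquad Z'=\ave_{\mP_{34}}\phi_{st}X_{34}(s,t),\\
D=\sum_ke_k\sum_{l\in I_k}\Bigl\{\ave_{\mP_{13}}u_l(s)u_l(t)X_{13}(s,t)+N\widetilde\theta\,\Gamma_{13}(u_l,u_l)\Bigr\}.
\end{gather*}
These are functions of the $W_k$. The estimator is
\[
\widehat\theta=Z^\top Z'/D .
\]
Given the data, the means of $Z$, $Z'$ and $D$ are
\[
z=(U_l^{1\top}V_j^2)_{(l,j)\in\Pi},\qquad z'=(U_l^{3\top}V_j^4)_{(l,j)\in\Pi},\qquad
\bar D=\sum_ke_k\sum_{l\in I_k}U_l^{1\top}U_l^3 .
\]
Put $\Delta=N\mI_2^{1/2}/B$. We show that $Z^\top Z'-\theta D$ has order at most $\Delta$, while $D$ has order at least $\mI_2^{1/2}\Delta$.

\medskip\noindent\emph{Step 1: grouping error in the numerator.}
Let $\Omega$ and $\Omega'$ be the covariances of $Z$ and $Z'$ given the data. By conditional independence,
\[
\E(Z^\top Z'-z^\top z')^2=\E\{z'^\top\Omega z'+z^\top\Omega'z+\tr(\Omega\Omega')\}.
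\]
Lemma \ref{l:group}, the Cauchy--Schwarz inequality and (G2) give
\[
\E(z'^\top\Omega z')\leq\frac cB\ave_{s,t}\E\{(\phi_{st}^\top z')^2X_{12}(s,t)^2\}\leq\frac{cN}{B}\E\|z'\|^2\leq c\Delta^2,
\]
because each coordinate of $z'$ has second moment at most $cN\mu_k\mu_k'=cN/B$. The second term is bounded in the same way. For the third,
\[
\E\tr(\Omega\Omega')\leq\frac{cN^2}{B^2}\ave_{s,t}\ave_{s',t'}(\phi_{st}^\top\phi_{s't'})^2=\frac{cN^2|\Pi|}{B^2}\leq c\Delta^2 .
\]

\medskip\noindent\emph{Step 2: variation of the fine coefficients.}
Let $G_k=\sum_{l\in I_k}U_l^1U_l^{3\top}$, an $N\times N$ matrix. Then
\[
z^\top z'=\sum_k\sum_{j\in I_k'}V_j^{2\top}G_kV_j^4 .
\]
Given $U$, this has mean $\theta\sum_ke_k\tr G_k=\theta\bar D$. By (G1), its conditional variance is at most $c\sum_k|I_k'|(\mu_k')^2\|G_k\|_F^2$.

Every entry of $G_k$ has variance at most $cL_k\mu_k^2$, again by (G1). Its mean is zero off the diagonal and at most $cL_k\mu_k$ on it. Since $L_k\leq8N$, we obtain $\E\|G_k\|_F^2\leq cN^2L_k\mu_k^2$. Therefore
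\[
\E(z^\top z'-\theta\bar D)^2\leq cN^2Q(k_1+1)/B^2\leq c\Delta^2 .
\]

\medskip\noindent\emph{Step 3: the denominator.}
Lemma \ref{l:group}, orthonormality of the $u_l$, \eqref{e:ek} and \eqref{e:L} give
\[
\E(D-\bar D)^2\leq\frac{cN}{B}\sum_kL_ke_k^2\leq\frac{cN}{B}Q^{2-2a}L_{k_1}^{2a-1}\leq\frac{cNQ}{B^2}\leq c\Delta^2 .
\]
By \eqref{e:ek}, $\E\bar D\geq c^{-1}NQ(k_1+1)/B\geq c^{-1}\mI_2^{1/2}\Delta$. Since $\bar D$ is a quadratic polynomial, (G3) gives $|\bar D|\geq c_\eta^{-1}\mI_2^{1/2}\Delta$ with probability at least $1-\eta/3$. As $\mI_2\to\infty$ with $S$, half of this bound holds for $|D|$ with probability at least $1-2\eta/3$.

The three steps give $\E(Z^\top Z'-\theta D)^2\leq c\Delta^2$. By Chebyshev's inequality, $|\widehat\theta-\theta|\leq c_\eta\mI_2^{-1/2}$ with probability at least $1-\eta$. \qed

\section{Proofs of Theorems \ref{t:ef} and \ref{t:rec}}
\label{a:ef}

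\begin{proof}[Proof of Theorem \ref{t:ef}]
The score $\dot\ell$ is a centered quadratic form in $y$. Projecting $\Psi$ onto such forms preserves its covariance with $\dot\ell$ and does not increase its variance. By the Hermite expansion, the projection of $\Psi_k$ involves only $y(\mA_k)$. We may therefore take $\Psi=y^\top Ay-\E(y^\top Ay)$, where $A$ is symmetric with at most $B$ nonzero entries.

Write $C$ for the matrix $\{C(s,t)\}$ on $\mS$. Then
\[
\Cov(\Psi,\dot\ell)=\tr(AC),\qquad\V(\Psi)\geq2\theta^2\tr(ACAC)+2\sigma^4\|A\|_F^2 .
\]
Put $m=B^{1/(2a-1)}$. We have $\tr(ACAC)=\sum_{j,k}(\psi_j^\top A\psi_k)^2$, and the entries of $\sum_{j>m}\psi_j\psi_j^\top$ are at most $cm^{1-a}$ in absolute value. Hence
\[
|\tr(AC)|\leq m^{1/2}\{\tr(ACAC)\}^{1/2}+cm^{1-a}B^{1/2}\|A\|_F\leq c\{m\V(\Psi)\}^{1/2}.
\]
The Godambe information is also at most the Fisher information $\frac12\sum_j\{S\lambda_j/(\theta S\lambda_j+\sigma^2)\}^2$, which is at most $cS^{1/a}$ by Lemma \ref{l:series}.

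For attainment, one location suffices when $S$ is bounded. Otherwise reduce $b$, if necessary, to $\lfloor4S^{1-1/a}\rfloor$, and take $\Psi=q_1-\theta e$ from Section \ref{a:first}. With positive probability over the partition, $e\geq c^{-1}H^{1-a}$ and the conditional variance of $q_1$ is at most $cH^{1-2a}$. Any such partition gives Godambe information at least $H/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rec}]
Let $H$ be the largest admissible number not exceeding $S^{1/a}$, and define $q_i^*$ as in Section \ref{a:first}. As shown there, $\V(q_i^*)\leq cH^{1-2a}$, and $\E q_i^*=\theta e^*$ with $e^*=H\Gamma_{12}(g_\mD,g_\mD)\geq c^{-1}H^{1-a}$. So $\sum_iq_i^*/(Ne^*)$ is unbiased, with variance at most $c/(NH)$.

Choose a binary recursive partition in which the copies of each cell in $\mL^1$ and $\mL^2$ are siblings. Sets within one copy pass up their partial sums of $g_\mD(s)y_i^r(s)/S_0$. The parent of the two copies passes up the product of the two totals. All other sets add the messages they receive, and unused locations contribute zero. The root obtains $q_i^*$ in $O(S)$ operations for each replicate. By stationarity, $e^*$ is a sum over $O(S/H)$ lags with explicit weights.
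\end{proof}

\begin{thebibliography}{99}

\bibitem[Bachoc et~al.(2019)]{Bachoc} Bachoc, F., Bevilacqua, M., and Velandia, D. (2019). Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. \emph{Journal of Multivariate Analysis}, 174:104534.

\bibitem[Bandeira et~al.(2020)]{Bandeira} Bandeira, A.~S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2:25--75.

\bibitem[Blom(1976)]{Blom} Blom, G. (1976). Some properties of incomplete $U$-statistics. \emph{Biometrika}, 63:573--580.

\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters}, 8:233--248.

\bibitem[Castruccio(2026)]{Castruccio} Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

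\bibitem[Chen et~al.(2000)]{Chen} Chen, H.-S., Simpson, D.~G., and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. \emph{Statistica Sinica}, 10:141--156.

\bibitem[Guhaniyogi and Banerjee(2018)]{GB} Guhaniyogi, R. and Banerjee, S. (2018). Meta-kriging: scalable Bayesian modeling and inference for massive spatial datasets. \emph{Technometrics}, 60:430--444.

\bibitem[Hector et~al.(2023)]{HRE} Hector, E.~C., Reich, B.~J., and Eloyan, A. (2023). Distributed model building and recursive integration for big spatial data modeling. arXiv:2305.15951.

\bibitem[Hector and Song(2021)]{HS} Hector, E.~C. and Song, P.~X.-K. (2021). A distributed and integrated method of moments for high-dimensional correlated data analysis. \emph{Journal of the American Statistical Association}, 116:805--818.

\bibitem[Jacod et~al.(2009)]{Jacod} Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications}, 119:2249--2276.

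\bibitem[Janson(1997)]{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Loh and Sun(2023)]{Loh} Loh, W.-L. and Sun, S. (2023). Estimating the parameters of some common Gaussian random fields with nugget under fixed-domain asymptotics. \emph{Bernoulli}, 29:2519--2543.

\bibitem[Muirhead(1982)]{Muirhead} Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Pumir et~al.(2021)]{Pumir} Pumir, T., Singer, A., and Boumal, N. (2021). The generalized orthogonal Procrustes problem in the high noise regime. \emph{Information and Inference}, 10:921--954.

\bibitem[Rahmani et~al.(2025)]{Rahmani} Rahmani, M.~R., Yassaee, M.~H., and Aref, M.~R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

\bibitem[Shang and Cheng(2017)]{Shang} Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. \emph{Journal of Machine Learning Research}, 18(108):1--37.

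\bibitem[Stein(2013)]{Stein13} Stein, M.~L. (2013). Statistical properties of covariance tapers. \emph{Journal of Computational and Graphical Statistics}, 22:866--885.

\bibitem[Stein(2014)]{Stein14} Stein, M.~L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8:1--19.

\bibitem[Tang et~al.(2021)]{Tang} Tang, W., Zhang, L., and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{Journal of the Royal Statistical Society, Series B}, 83:1044--1070.

\bibitem[Varin et~al.(2011)]{Varin} Varin, C., Reid, N., and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statistica Sinica}, 21:5--42.

\bibitem[Vecchia(1988)]{Vecchia} Vecchia, A.~V. (1988). Estimation and model identification for continuous spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 50:297--312.

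\bibitem[Zhang et~al.(2005)]{ZMA} Zhang, L., Mykland, P.~A., and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{Journal of the American Statistical Association}, 100:1394--1411.

\bibitem[Zhu and Lafferty(2018)]{Zhu} Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

\end{thebibliography}

\end{document}
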